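\documentclass{amsart}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
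\DeclareMathOperator{\sa}{sa}
\DeclareMathOperator{\id}{id}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title[Failure of Parraud's expansion for tracial smooth functions]{Failure of Parraud's asymptotic expansion for tracial non-commutative smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that Parraud's asymptotic expansion for GUE matrices does not extend to the tracial non-commutative smooth functions of Jekel, Li, and Shlyakhtenko. We construct a scalar-valued smooth function of two variables, with every derivative bounded, which vanishes on a free semicircular pair but is at least $N^{-1/2-o(1)}$ on every pair of $N \times N$ self-adjoint matrices. For a weaker version of the seminorms, based on $L^2$ instead of $L^1$, the lower bound becomes $N^{-o(1)}$. We also obtain uniformly convex two-matrix models, with tracial smooth potentials arbitrarily close to the quadratic one, whose free energy and first moment have no expansion in powers of $1/N^2$.
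\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $X^{(N)}$ be a tuple of independent $N \times N$ GUE matrices and let $S$ be a free semicircular family. When $f$ is a product of traces of polynomials, the genus expansion expresses $\E f(X^{(N)})$ as a polynomial in $1/N^2$ with constant term $f(S)$. In particular,
\begin{equation} \label{eq: first order}
\E f(X^{(N)}) = f(S) + O(1/N^2).
\end{equation}
Parraud \cite{Parraud2023} wrote the coefficients and the remainder in terms of non-commutative derivatives, and so obtained expansions for smooth functions of polynomials. Chen, Garza-Vargas, and van Handel \cite{CGVVH2024} reached such expansions by polynomial approximation, and Collins and Nagatsu \cite{CN2026} treated smooth statistics involving several traces.

Jekel \cite{Jekel2024} gave a combinatorial proof of Parraud's formula for polynomials, in which the error in \eqref{eq: first order} is produced by a fourth-order ``crossing derivative.'' He proposed to extend the formula by density to a space of non-commutative smooth functions, along the lines of the spaces used in free transport theory \cite{DGS2021,JLS2022}, while cautioning that those particular spaces fit the formula poorly. Jekel, Nikitopoulos, and Parraud \cite{JNP2026} have since carried out this program. They complete the trace polynomials with respect to projective tensor norms of the derivatives, and they obtain expansions for GUE matrices and for multimatrix models close to the GUE.

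The space $C_{\tr}^\infty(\R^{*d})$ of Jekel, Li, and Shlyakhtenko \cite{JLS2022} is defined more simply, by the norms of the Fr\'echet derivatives as multilinear maps on non-commutative $L^p$ spaces. As explained in \cite[\S 1]{JNP2026}, these norms do not control the permuted multiplication in Parraud's formula, so the known proof does not apply. This leaves open whether the expansion itself holds. The crossing derivative is only one way to write the error, and for a $C^\infty$ function one could hope to make up for the weaker norms by spending more derivatives.

We show that this is impossible. For functions in $C_{\tr}^\infty(\R^{*2})$, the error in \eqref{eq: first order} can be $N^{-1/2-o(1)}$ or larger. This exceeds even the random fluctuations of $f(X^{(N)})$, which are $O(1/N)$ for Lipschitz $f$. Moreover, the obstruction depends only on the size of the matrices, so no other ensemble does better.

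The closest earlier result that we know is due to Gangbo, Jekel, Nam, and Shlyakhtenko \cite[Proposition 5.26]{GJNS2022}. It implies that the law of a free semicircular pair is at positive Wasserstein distance from the laws of matrix tuples. The resulting separating function is Lipschitz, but it is not weak-$*$ continuous, so it is not a limit of trace polynomials. Our main work is to separate the semicircular pair from the matrices of a given size with control over the derivatives of all orders.

The paper is organized as follows:
\begin{itemize}
\item \S \ref{subsec: statement} states the results, and \S \ref{subsec: outline} outlines the construction.
\item \S \ref{sec: preliminaries} collects background on GUE matrices, smooth functions, and interpolation.
\item In \S \ref{sec: construction}, we define a function of Gram matrices of words that detects the dimension.
\item In \S \ref{sec: holomorphic} and \S \ref{sec: first derivative}, we extend this function holomorphically and estimate its first derivative.
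\item In \S \ref{sec: proofs}, we prove the main results and discuss their scope.
\end{itemize}

\subsection{Statement of results} \label{subsec: statement}

We work in two variables, which covers any larger number as well. For a tracial von Neumann algebra $(\cM,\tau)$ and $Y = (Y_1,Y_2) \in \cM^2$, write $\norm{Y}_p = \max_i \tau(|Y_i|^p)^{1/p}$, with the operator norm when $p = \infty$. The matrix algebra $\M_N$ carries its normalized trace $\tr_N$. A \emph{scalar trace polynomial} is a linear combination of products $\tr(P_1) \cdots \tr(P_m)$, where the $P_i$ are non-commutative polynomials in $x_1, x_2$. It can be evaluated on $\cM^2$ using $\tau$, and we write $\partial^k f(X)[Y^1,\dots,Y^k]$ for its $k$th Fr\'echet derivative, which is complex-multilinear in the $Y^i$.

\begin{definition}[Tracial smooth functions, cf.\ {\cite[\S 3]{JLS2022}}] \label{def: smooth}
For $p \in [1,2]$, $k \geq 0$, and $\rho \in (0,\infty]$, let
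\[
\norm{\partial^k f}_{p,\rho} = \sup \bigl| \partial^k f(X)[Y^1,\dots,Y^k] \bigr|.
\]
The supremum is over all $(\cM,\tau)$, all $X \in \cM_{\sa}^2$ with $\norm{X}_\infty \leq \rho$, all $p_1, \dots, p_k \in [1,\infty]$ with $\sum_i 1/p_i \leq 1/p$, and all $Y^i \in \cM^2$ with $\norm{Y^i}_{p_i} \leq 1$. We denote by $\cC_p$ the completion of the scalar trace polynomials with respect to the seminorms $\norm{\partial^k f}_{p,\rho}$ for $k \geq 0$ and $\rho < \infty$. Its elements are viewed as functions of self-adjoint pairs.
\end{definition}

The main case is $p = 1$. These are the seminorms of \cite{JLS2022}, up to the choice of norm on pairs, and $\cC_1$ is the scalar-valued part $\tr(C_{\tr}^\infty(\R^{*2}))$ of their space (for its description as a completion, see \cite[\S 3]{JL2026}). The spaces grow with $p$. For instance, a bound on $\partial f$ controls the gradient in operator norm when $p = 1$ and in $L^2$ when $p = 2$.

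From now on, $S = (S_1,S_2)$ is a standard free semicircular pair and $X^{(N)}$ is a pair of independent standard GUE matrices.

\begin{theorem} \label{thm: main}
Let $p \in [1,2]$ and $\gamma = 1/p - 1/2$. There exists $f \in \cC_p$ with $0 \leq f \leq 1$ such that:
\begin{enumerate}[(1)]
\item $\norm{\partial^k f}_{p,\infty} < \infty$ for every $k$.
\item $f(S) = 0$ and $\E f(X^{(N)}) \to 0$ as $N \to \infty$.
\item For every $N \geq 3$ and every $X \in (\M_N)_{\sa}^2$,
\[
f(X) \geq N^{-\gamma} \exp\bigl( -C \sqrt{\log N} \log \log N \bigr),
\]
where $C$ is a universal constant.
\end{enumerate}
\end{theorem}

Taking $p = 1$, we see that \eqref{eq: first order} fails on $C_{\tr}^\infty(\R^{*2})$. Hence no version of Parraud's formula, whatever the order of its differential operator, can bound the remainder by $N^{-2}$ times finitely many of the seminorms of \cite{JLS2022}. Taking $p = 2$, we see that on $\cC_2$ the convergence can be slower than every power of $N$. We do not know whether the exponent $\gamma$ is optimal for $p < 2$.

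The same phenomenon occurs for polynomial observables in multimatrix models. It shows that the hypotheses on the potential in \cite[Theorem 1.1]{JNP2026} cannot be replaced by their counterparts for the seminorms of \cite{JLS2022}.

\begin{corollary} \label{cor: Gibbs}
There is a real-valued $g \in \cC_1$, with $\norm{\partial^k g}_{1,\infty} < \infty$ for all $k$, which has the following property. For fixed $\epsilon > 0$, let $\mu_N$ be the probability measure on $(\M_N)_{\sa}^2$ with density proportional to $e^{-N^2 W}$, where $W = \frac{1}{2} \tr(x_1^2 + x_2^2) + \epsilon g$. Then each of the quantities
\[
F_N = -\frac{1}{N^2} \log \E\, e^{-\epsilon N^2 g(X^{(N)})} \qquad \text{and} \qquad -\int \tr_N(X_1)\,d\mu_N(X)
\]
tends to $0$ and is bounded below by $N^{-1/2-o(1)}$.
\end{corollary}

Since $\partial^2 g$ is bounded on $L^2 \times L^2$, the potential $W$ is uniformly convex, independently of $N$, once $\epsilon$ is small.

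A $C^\infty$ function on a cube in $\R^d$ can be approximated by polynomials of degree $q$ with an error smaller than every power of $1/q$. Our last result says that the analogous statement is false here. The degree of a product $\tr(P_1) \cdots \tr(P_m)$ means the sum of the degrees of the $P_i$.

\begin{corollary} \label{cor: approximation}
Let $f$ and $\gamma$ be as in Theorem \ref{thm: main}. As $q \to \infty$, every scalar trace polynomial $P$ of degree at most $q$ satisfies $\norm{f - P}_{p,3} \geq q^{-5\gamma - o(1)}$.
\end{corollary}

Here $\norm{\cdot}_{p,3}$ is just the uniform norm on the operator-norm ball of radius $3$.

\subsection{Outline of the construction} \label{subsec: outline}

The starting point is familiar from the tracial moment problem (see \cite{BK2012}): the Gram matrix of any family of words in $N \times N$ matrices has rank at most $N^2$. We use words in exponentials of the variables and normalize their Gram matrix $\Gamma$ to have trace one. For the semicircular pair, the eigenvalues of $\Gamma$ are exponentially small in the length of the words. Thus $\Tr[\Gamma(1 + \lambda \Gamma)^{-1}]$ distinguishes the two situations when $\lambda$ is a large multiple of $N^2$ and the words are long enough.

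The difficulty is that the derivatives must be bounded at \emph{all} tuples. Where $\Gamma$ has large eigenvalues, a perturbation of size $\lambda^{-1/2}$ can move new eigenvalues past the threshold $1/\lambda$, so each further derivative threatens to cost a factor of $N$. We therefore replace $1 + \lambda \Gamma$ by a matrix that also involves the Gram matrices of the halves, quarters, and so on of each word, with the weight dropping by a factor $L$ at each step. If $s$ letters of a word are perturbed, then one of its $2^s$ equal pieces is untouched, and the term for that piece dominates the perturbation. With about $\sqrt{\log N}$ steps, both $L$ and the word length are $N^{o(1)}$. The only loss of a power of $N$ occurs in the $L^1$ estimate for the first derivative, and it does not grow with the order of differentiation.

\section{Preliminaries} \label{sec: preliminaries}

Throughout, $C$ denotes a universal constant and $C_k$ a constant depending only on $k$. We write $\Tr$ for the unnormalized trace and $\norm{\cdot}_{\cS^q}$ for the associated Schatten norms. Inner products are linear in the second argument.

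\subsection{GUE matrices and smooth functions}

The GUE pair has density proportional to $\exp(-\frac{N^2}{2} \tr_N(X_1^2 + X_2^2))$. By an \emph{exponential word} we mean a finite product of factors $e^{itx_1}$ and $e^{itx_2}$ with real parameters $t$. We need the following standard facts. See \cite{AGZ2009} for the first two, \cite[\S 3]{HT2003} for the third, and \cite[\S 3]{Jekel2024} for the last.

\begin{fact} \label{fact: GUE} ~
\begin{enumerate}[(1)]
\item For every exponential word $u$, we have $\tr_N u(X^{(N)}) \to \tau(u(S))$ in probability.
\item If $F$ is real-valued and $1$-Lipschitz for the norm $\tr_N(Y_1^2 + Y_2^2)^{1/2}$, then $\mathbb{P}(F(X^{(N)}) \leq \E F(X^{(N)}) - s) \leq e^{-N^2 s^2/2}$ for $s > 0$.
\item $\mathbb{P}(\norm{X^{(N)}}_\infty \geq 2 + s) \leq 4N e^{-Ns^2/2}$ for $s > 0$.
\item If $P$ is a scalar trace polynomial of degree at most $q$, then $\E P(X^{(N)}) = \Psi(1/N^2)$ for a polynomial $\Psi$ of degree at most $q$ with $\Psi(0) = P(S)$.
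\end{enumerate}
\end{fact}

\begin{observation} \label{obs: cylinder}
Let $u_1, \dots, u_m$ be exponential words. Let $\Phi$ be a $C^\infty$ function on a neighborhood of a compact set $K \subseteq \C^m \cong \R^{2m}$ that contains $(\tau(u_i(X)))_{i=1}^m$ for every self-adjoint pair $X$. Then $f = \Phi(\tr u_1,\dots,\tr u_m)$ belongs to $\cC_1$, and $\E f(X^{(N)}) \to f(S)$.
\end{observation}

\begin{proof}
For a monomial $P$ of degree $n$ and $\rho \geq 1$, H\"older's inequality gives $\norm{\partial^k \tr P}_{1,\rho} \leq n^k \rho^n$. So the power series of $\tr u_i$ and $\tr u_i^*$ converge in $\cC_1$. By the product rule, $\cC_1$ is an algebra. Now choose polynomials on $\R^{2m}$ that converge to $\Phi$ uniformly on $K$ together with all derivatives, and apply the chain rule. The last claim follows from Fact \ref{fact: GUE} (1) and bounded convergence.
\end{proof}

We will also use Duhamel's formula
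\begin{equation} \label{eq: Duhamel}
\frac{d}{dt}\Big|_{t=0} e^{i(z + ty)} = i \int_0^1 e^{isz} y e^{i(1-s)z}\,ds \qquad (z, y \in \cM),
\end{equation}
and its consequence $\norm{e^{i(x+y)} - e^{ix}} \leq e^{\norm{y}} - 1$ for self-adjoint $x$ and arbitrary $y$.

\subsection{Interpolation}

The first lemma is a form of the two-constant theorem \cite[\S 4.3]{Ransford1995}. It lets us get by with very crude estimates away from the self-adjoint elements.

\begin{lemma} \label{lem: two constants}
Let $h$ be holomorphic on the disk $|z| < r$. Suppose that $|h| \leq B$ on the disk and $|h| \leq b$ on $(-r,r)$, where $0 < b \leq B$. With $\Lambda = 1 + \log(B/b)$, we have $|h^{(k)}(0)| \leq e\, k!\, b\, (2\Lambda/r)^k$.
\end{lemma}

\begin{proof}
In either half-disk, the harmonic measure of the semicircle seen from $z$ is $\frac{2}{\pi} |\arg \frac{r+z}{r-z}|$, which is at most $2|z|/r$ for $|z| \leq r/2$. Since $\log |h|$ is subharmonic, $|h(z)| \leq b (B/b)^{2|z|/r} \leq eb$ for $|z| \leq r/(2\Lambda)$. Apply Cauchy's estimate on this smaller disk.
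\end{proof}

\begin{lemma} \label{lem: Holder scale}
Let $\Omega: (\cM^2)^k \to \C$ be symmetric and complex-multilinear. Suppose that
\[
|\Omega(Y^1,\dots,Y^k)| \leq b_s \norm{Y^1}_s \norm{Y^2}_\infty \cdots \norm{Y^k}_\infty \qquad \text{for } s = 1, 2.
\]
If $p \in [1,2]$ and $\sum_i 1/p_i \leq 1/p$, then $|\Omega(Y^1,\dots,Y^k)| \leq b_1^{2/p-1} b_2^{2-2/p} \prod_i \norm{Y^i}_{p_i}$.
\end{lemma}

\begin{proof}
Non-commutative $L^p$ spaces form a complex interpolation scale \cite[\S 2]{PX2003}. By multilinear interpolation \cite[Theorem 4.4.1]{BL1976}, the logarithm of the norm of $\Omega$ with respect to $\norm{\cdot}_{p_1}, \dots, \norm{\cdot}_{p_k}$ is a convex function of $(1/p_1,\dots,1/p_k)$. Since $\norm{Y}_q$ increases with $q$, we may assume $\sum_i 1/p_i = 1/p$. Such a point is a convex combination of the standard basis vectors $e_i$, with total weight $2/p - 1$, and the vectors $e_i/2$, with total weight $2 - 2/p$. By symmetry, the hypothesis applies at all of these points.
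\end{proof}

\section{Gram matrices of words} \label{sec: construction}

\subsection{The words}

The characteristic function of the semicircle law is $\varphi(t) = \mathcal{J}_1(2t)/t$, where $\mathcal{J}_1$ is the Bessel function. Let $\alpha$ be its first positive zero. Then $3/2 < \alpha < 2$, and $|\varphi(2\alpha)| \leq 1/3$ because $|\mathcal{J}_1| \leq 1$.

\begin{notation}[Words and Gram matrices]
Let $\sA = \{-1,1\}^2$. For $Z \in \cM^2$, a letter $a = (a_1,a_2) \in \sA$, and a word $w = (w_1,\dots,w_n) \in \sA^n$, put
\[
u_a(Z) = e^{i\alpha a_1 Z_1} e^{i\alpha a_2 Z_2}, \qquad u_w(Z) = u_{w_1}(Z) \cdots u_{w_n}(Z).
\]
Let $H_n = \ell^2(\sA^n)$, which has dimension $4^n$, and identify $H_{m+n}$ with $H_m \otimes H_n$ by concatenation. Define $A_n(Z): H_n \to L^2(\cM)$ by $A_n(Z) e_w = 2^{-n} u_w(Z)$. Finally, let $\Gamma_n(Z) = A_n(Z^*)^* A_n(Z)$, where $Z^* = (Z_1^*,Z_2^*)$. Its entries
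\[
\Gamma_n(Z)_{w,w'} = 4^{-n} \tau\bigl( u_w(Z)^{-1} u_{w'}(Z) \bigr)
\]
are entire functions of $Z$.
\end{notation}

\begin{observation} \label{obs: Gram}
Let $X \in \cM_{\sa}^2$.
\begin{enumerate}[(1)]
\item $\Gamma_n(X)$ is positive with trace $1$, and both partial traces of $\Gamma_{2n}(X)$ on $H_n \otimes H_n$ equal $\Gamma_n(X)$.
\item If $\cM = \M_N$, then $\Gamma_n(X)$ has rank at most $N^2$.
\item $\norm{\Gamma_n(S)} \leq 2^{-n}$.
\item For $t \in \R$, there is a unitary $U$ on $H_1$ with $\Gamma_n(X_1 + t, X_2) = (U^{\otimes n})^* \Gamma_n(X) U^{\otimes n}$ for all $n$.
\end{enumerate}
\end{observation}

\begin{proof}
(1) holds because the $u_w(X)$ are unitary and $\tau$ is a trace, and (2) holds because $\dim L^2(\M_N) = N^2$. For (4), take $U e_a = e^{i\alpha a_1 t} e_a$.

For (3), note that $u_w(S)$ is an alternating product of $2n$ centered elements from two free algebras. For two such products, $\ip{y_1 \cdots y_{2n}, y_1' \cdots y_{2n}'} = \prod_i \ip{y_i,y_i'}$. This follows by induction, writing $y_1^* y_1'$ as a scalar plus a centered element. Hence $\Gamma_n(S)$ is the $2n$th tensor power of
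\[
\frac{1}{2} \begin{pmatrix} 1 & \varphi(2\alpha) \\ \varphi(2\alpha) & 1 \end{pmatrix},
\]
whose norm is at most $2/3$.
\end{proof}

\subsection{A function that detects the dimension}

\begin{definition} \label{def: V}
Fix an integer $J \geq 2$. For $0 \leq j \leq J$, set
\[
L = 4^J, \qquad n_j = 2^{j+1} J, \qquad G_j(Z) = \Gamma_{n_j}(Z).
\]
Define operators $M_j(Z)$ on $H_{n_j}$ by $M_0(Z) = 1$ and
\begin{equation} \label{eq: recursion}
M_j(Z) = M_{j-1}(Z) \otimes M_{j-1}(Z) + L^j G_j(Z).
\end{equation}
Wherever $M_J(Z)$ is invertible, let
\[
V_J(Z) = \Tr\bigl[ G_J(Z) M_J(Z)^{-1} \bigr].
\]
\end{definition}

When a self-adjoint pair $X$ is fixed, we abbreviate $G_j = G_j(X)$ and $M_j = M_j(X)$, and we write $R_j = M_j^{-1}$. By induction, and because $G_0 \leq 1$, we have
\begin{equation} \label{eq: basic order}
M_j \geq 1, \qquad M_j \geq L^j G_j, \qquad \text{and, for } j \geq 1, \quad M_j \geq M_{j-1} \otimes 1, \quad M_j \geq 1 \otimes M_{j-1}.
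\end{equation}

\begin{lemma} \label{lem: values}
On self-adjoint pairs, $0 \leq V_J \leq 1$, and $V_J$ is unchanged when a real scalar is added to $X_1$. Moreover, $V_J(S) \geq 3/4$, while $V_J \leq 1/4$ on $(\M_N)_{\sa}^2$ whenever $N \leq 2^{J^2-1}$.
\end{lemma}

\begin{proof}
The first claim follows from $0 \leq R_J \leq 1$ and $\Tr G_J = 1$. The second follows from Observation \ref{obs: Gram} (4), since $G_j$ and $M_j$ are conjugated by the same unitary.

At $X = S$ we have $L^j \norm{G_j} \leq 2^{2jJ - n_j} \leq 2^{-2J}$ for $j \geq 1$, because $n_j \geq 4jJ$. Therefore $\norm{M_j} \leq \norm{M_{j-1}}^2 (1 + 2^{-2J})$, and
\[
\log \norm{M_J} \leq \sum_{j=1}^J 2^{J-j} 2^{-2J} \leq 2^{-J} \leq \frac{1}{4}.
\]
So $V_J(S) \geq e^{-1/4} > 3/4$. For matrices, $R_J^{1/2} G_J R_J^{1/2}$ has rank at most $N^2$, and its norm is at most $L^{-J} = 4^{-J^2}$ by \eqref{eq: basic order}. Its trace is thus at most $(N/2^{J^2})^2$.
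\end{proof}

\section{Holomorphic extension} \label{sec: holomorphic}

In this section, we fix $X \in \cM_{\sa}^2$ and consider $Z \in \cM^2$ with
\begin{equation} \label{eq: radius}
\norm{Z - X}_\infty \leq r := \frac{1}{50 J^2 4^J}.
\end{equation}
Let $d_a = u_a(Z) - u_a(X)$. Then $\norm{d_a} \leq e^{2\alpha r} - 1 \leq t$, where $t := 5r$.

\begin{notation}
For $T \subseteq \{1,\dots,n\}$ and $w \in \sA^n$, let $u_w^T$ be the product whose $i$th factor is $d_{w_i}$ if $i \in T$ and $u_{w_i}(X)$ otherwise. Define $A_n^T: H_n \to L^2(\cM)$ by $A_n^T e_w = 2^{-n} u_w^T$. Thus $A_n(Z) = \sum_T A_n^T$ and $A_n^\varnothing = A_n(X)$.
\end{notation}

The following estimate is the reason for the recursion \eqref{eq: recursion}.

\begin{lemma} \label{lem: domination}
For $0 \leq j \leq J$ and $T \subseteq \{1,\dots,n_j\}$, we have
\[
\norm[\big]{L^{j/2} A_{n_j}^T M_j^{-1/2}} \leq (t \sqrt{L})^{|T|}.
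\]
\end{lemma}

\begin{proof}
Write $n = n_j$ and $s = |T|$. Let $I \subseteq \{1,\dots,n\}$ be an interval disjoint from $T$. We claim that
\begin{equation} \label{eq: intact block}
(A_n^T)^* A_n^T \leq t^{2s} \, (1 \otimes \Gamma_{|I|}(X) \otimes 1),
\end{equation}
where the middle factor acts on the letters in $I$. Indeed, write $\xi \in H_n$ as $\sum_{v,v'} e_v \otimes \xi_{v,v'} \otimes e_{v'}$, where $v$ and $v'$ are the subwords before and after $I$. Then
\[
A_n^T \xi = 2^{-(n-|I|)} \sum_{v,v'} y_v \, \bigl( A_{|I|}(X) \xi_{v,v'} \bigr) \, y_{v'}'
\]
for certain $y_v, y_{v'}' \in \cM$ with $\norm{y_v} \norm{y_{v'}'} \leq t^s$. The sum has $4^{n-|I|}$ terms, so the triangle and Cauchy--Schwarz inequalities give $\norm{A_n^T \xi}_2^2 \leq t^{2s} \sum_{v,v'} \norm{A_{|I|}(X) \xi_{v,v'}}_2^2$. This is \eqref{eq: intact block}.

Suppose $s \leq j$. Divide $\{1,\dots,n\}$ into $2^s$ consecutive intervals of length $n_{j-s}$. As $2^s > s$, one of them misses $T$; call it $I$. Iterating \eqref{eq: basic order} gives $M_j \geq L^{j-s} (1 \otimes G_{j-s} \otimes 1)$. Together with \eqref{eq: intact block}, this yields $L^j (A_n^T)^* A_n^T \leq t^{2s} L^s M_j$, as desired.

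If $s > j$, then the argument above with $I = \varnothing$ gives $\norm{A_n^T} \leq t^s$. The same inequality follows because $L^j \leq L^s$ and $M_j \geq 1$.
\end{proof}

\begin{proposition} \label{prop: holomorphic}
Under \eqref{eq: radius}, the operator $M_J(Z)$ is invertible, and for all $Y \in \cM^2$,
\[
|V_J(Z)| \leq e^{Cn_J}, \qquad |\partial V_J(Z)[Y]| \leq e^{Cn_J} \norm{Y}_1.
\]
\end{proposition}

\begin{proof}
\textbf{Invertibility.} Let $\widehat{A}(Z) = L^{j/2} A_{n_j}(Z) M_j^{-1/2}$ and $\kappa_j = (1 + t\sqrt{L})^{n_j}$. By Lemma \ref{lem: domination}, $\norm{\widehat{A}(X)} \leq 1$, and summing over nonempty $T$ gives $\norm{\widehat{A}(Z) - \widehat{A}(X)} \leq \kappa_j - 1$. The same holds for $Z^*$. Hence
\[
\norm[\big]{M_j^{-1/2} L^j (G_j(Z) - G_j) M_j^{-1/2}} = \norm[\big]{\widehat{A}(Z^*)^* \widehat{A}(Z) - \widehat{A}(X)^* \widehat{A}(X)} \leq \kappa_j^2 - 1.
\]
Let $\epsilon_j = \norm{M_j^{-1/2} (M_j(Z) - M_j) M_j^{-1/2}}$, so that $\epsilon_0 = 0$. Since $M_j \geq M_{j-1} \otimes M_{j-1}$, the first term of \eqref{eq: recursion} contributes at most $(1 + \epsilon_{j-1})^2 - 1$ to $\epsilon_j$. Therefore
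\[
1 + \epsilon_j \leq (1 + \epsilon_{j-1})^2 + \kappa_j^2 - 1 \leq (1 + \epsilon_{j-1})^2 \kappa_j^2.
\]
Using $2^{J-j} n_j = n_J$, we obtain
\[
\log(1 + \epsilon_J) \leq \sum_{j=1}^J 2^{J-j} \cdot 2 n_j t \sqrt{L} = 20 J^2 4^J r = \frac{2}{5}.
\]
So $\epsilon_J < 1/2$. As $M_J \geq 1$, it follows that $M_J(Z)$ is invertible and $\norm{M_J(Z)^{-1}} \leq 2$.

\textbf{Crude bounds.} An entry of $G_j(Z)$ is $4^{-n_j}$ times the trace of a product of $4n_j$ exponentials. Each has norm at most $e^{2r}$, and $e^{8n_J r} \leq 2$. Bounding a matrix by its size times its largest entry, and using \eqref{eq: Duhamel}, we get
\[
\norm{G_j(Z)} \leq 2, \qquad \norm{\partial G_j(Z)[Y]} \leq 16 n_j \norm{Y}_1.
\]
Induction on \eqref{eq: recursion} gives $\norm{M_j(Z)} \leq (3L)^{2^j - 1}$. Differentiating \eqref{eq: recursion} gives
\[
\norm{\partial M_j(Z)[Y]} \leq 2 \norm{M_{j-1}(Z)} \, \norm{\partial M_{j-1}(Z)[Y]} + 16 n_j L^j \norm{Y}_1,
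\]
and hence $\norm{\partial M_J(Z)[Y]} \leq 16 J n_J (2L)^J (3L)^{2^J} \norm{Y}_1 \leq e^{Cn_J} \norm{Y}_1$. Finally, with everything evaluated at $Z$,
\begin{equation} \label{eq: derivative of V}
\partial V_J = \Tr\bigl[ M_J^{-1} \, \partial G_J \bigr] - \Tr\bigl[ M_J^{-1} G_J M_J^{-1} \, \partial M_J \bigr].
\end{equation}
Both bounds follow, because the traces are taken in dimension $4^{n_J}$.
\end{proof}

\section{The first derivative} \label{sec: first derivative}

At self-adjoint points we need much better bounds. Throughout this section, $X \in \cM_{\sa}^2$ and $Y \in \cM^2$ are fixed, and $\partial$ denotes the derivative at $X$ in the direction $Y$.

\begin{proposition} \label{prop: first derivative}
For $s = 1, 2$, we have $|\partial V_J(X)[Y]| \leq 72 J n_J \, 2^{(1/s - 1/2)J^2} \norm{Y}_s$.
\end{proposition}

\subsection{Schatten norms of derivatives of Gram matrices}

The second inequality below is proved by the argument used for Haagerup's Cauchy--Schwarz inequality for tensor products of operators (cf.\ \cite{Haagerup1985}).

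\begin{lemma} \label{lem: Schatten}
Let $(b_w)_{w \in I_0}$, $(c_v)_{v \in I_1}$, $(c_z')_{z \in I_2}$ be finite families of contractions in $\cM$, and let $y \in \cM$. The matrix
\[
\Theta_{w,(v,z)} = (|I_0| |I_1| |I_2|)^{-1/2} \, \tau(b_w c_v y c_z')
\]
satisfies $\norm{\Theta}_{\cS^1} \leq \norm{y}_2$ and $\norm{\Theta}_{\cS^{4/3}} \leq \norm{y}_1$.
\end{lemma}

\begin{proof}
The entries of $\Theta$ are the inner products of the vectors $|I_0|^{-1/2} b_w^*$ with the vectors $(|I_1| |I_2|)^{-1/2} c_v y c_z'$ in $L^2(\cM)$. So $\Theta$ is a product of two operators with Hilbert--Schmidt norms at most $1$ and $\norm{y}_2$. This proves the first inequality.

For the second, assume $\norm{y}_1 = 1$ and factor $y = y_1 y_2$ with $\norm{y_1}_2 = \norm{y_2}_2 = 1$. Put $\xi_v = |I_1|^{-1/2} c_v y_1$ and $\eta_z = |I_2|^{-1/2} (y_2 c_z')^*$. Then
\[
\Theta_{w,(v,z)} = |I_0|^{-1/2} \ip{\eta_z, b_w \xi_v}, \qquad \sum_v \norm{\xi_v}_2^2 \leq 1, \qquad \sum_z \norm{\eta_z}_2^2 \leq 1.
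\]
Unitary changes of basis in $\ell^2(I_1)$ and $\ell^2(I_2)$ preserve the singular values of $\Theta$, so we may assume that each of the two families is orthogonal. Discarding zero vectors, write $\xi_v = \lambda_v^{1/2} \widehat{\xi}_v$ and $\eta_z = \nu_z^{1/2} \widehat{\eta}_z$ with orthonormal families $(\widehat{\xi}_v)$ and $(\widehat{\eta}_z)$.

Now factor $\Theta = \Theta' D$, where $D$ is diagonal with entries $(\lambda_v \nu_z)^{1/4}$. Then $\norm{D}_{\cS^4} \leq 1$. By $\sqrt{\lambda_v \nu_z} \leq (\lambda_v + \nu_z)/2$ and Bessel's inequality,
\[
\norm{\Theta'}_{\cS^2}^2 = \frac{1}{|I_0|} \sum_{w,v,z} \sqrt{\lambda_v \nu_z} \, |\ip{\widehat{\eta}_z, b_w \widehat{\xi}_v}|^2
\leq \frac{1}{2|I_0|} \sum_w \Bigl( \sum_v \lambda_v \norm{b_w \widehat{\xi}_v}_2^2 + \sum_z \nu_z \norm{b_w^* \widehat{\eta}_z}_2^2 \Bigr) \leq 1.
\]
H\"older's inequality with $3/4 = 1/2 + 1/4$ finishes the proof.
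\end{proof}

\begin{notation}
For contractions $m, m' \in \cM$, let $\Theta_n^{m,m'}$ be the operator on $H_n$ with entries
\[
(\Theta_n^{m,m'})_{w,w'} = 4^{-n} \frac{d}{dt}\Big|_{t=0} \tau\bigl( u_w(X + tY)^{-1} \, m \, u_{w'}(X + tY) \, m' \bigr).
\]
In particular, $\Theta_n^{1,1} = \partial \Gamma_n$.
\end{notation}

\begin{lemma} \label{lem: Theta}
We have
\[
\norm{\Theta_n^{m,m'}}_{\cS^1} \leq 32 n \norm{Y}_2, \qquad \norm{\Theta_n^{m,m'}}_{\cS^{4/3}} \leq 32 n \norm{Y}_1, \qquad |\Tr \Theta_n^{m,m'}| \leq 8n \norm{Y}_1.
\]
\end{lemma}

\begin{proof}
Apply the product rule and \eqref{eq: Duhamel} to the $4n$ exponentials. Since $\alpha < 2$, each entry is at most $4^{-n} \cdot 8n \norm{Y}_1$ in absolute value, which proves the third bound.

Now split each of the $4n$ terms into four, according to the value of the letter containing the differentiated exponential. Suppose this letter belongs to $w'$, and let $v$ and $z$ be the subwords of $w'$ before and after it. After deleting zero columns, the term is $\alpha$ times an average of matrices of the form $4^{-n} \tau(b_w c_v Y_i c_z')$, where $b_w = m' u_w(X)^{-1} m$ and $c_v$, $c_z'$ are unitaries. The three index sets have sizes with product $4^{2n-1}$, so Lemma \ref{lem: Schatten} applies. If the letter belongs to $w$, the same reasoning applies to the transpose. Summing the $16n$ terms gives the first two bounds.
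\end{proof}

\subsection{The two terms of the derivative}

We estimate the two terms of \eqref{eq: derivative of V} separately. Fix $j \geq 1$ and let $P = M_{j-1} \otimes M_{j-1}$ and $\widehat{G} = P^{-1/2} G_j P^{-1/2}$. Then $R_j = P^{-1/2} (1 + L^j \widehat{G})^{-1} P^{-1/2}$. Functional calculus for $\widehat{G}$ gives
\begin{equation} \label{eq: resolvent order}
R_j G_j R_j \leq P^{-1} G_j P^{-1}, \qquad 0 \leq P^{-1} - R_j \leq L^j P^{-1} G_j P^{-1}.
\end{equation}
We also note that
\begin{equation} \label{eq: S4}
0 \leq B \leq 1 \text{ and } \Tr B \leq L^j \quad \implies \quad \norm{B}_{\cS^4} \leq L^{j/4}.
\end{equation}

\begin{lemma} \label{lem: direct term}
$|\Tr[R_J \, \partial G_J]|$ is at most $32 n_J \norm{Y}_2$ and at most $40 J n_J L^{J/4} \norm{Y}_1$.
\end{lemma}

\begin{proof}
The first bound follows from $\norm{R_J} \leq 1$ and Lemma \ref{lem: Theta}. For the second, let $\beta_j$ be the supremum of $|\Tr[R_j \Theta_{n_j}^{m,m'}]|$ over all contractions $m, m'$. Since $R_0 = 1$, we have $\beta_0 \leq 8 n_0 \norm{Y}_1$.

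Let $j \geq 1$, and write $R = R_{j-1}$ and $n = n_{j-1}$. By \eqref{eq: resolvent order}, the operator $B = R \otimes R - R_j$ satisfies the hypotheses of \eqref{eq: S4}. So Lemma \ref{lem: Theta} gives
\[
|\Tr[B \, \Theta_{2n}^{m,m'}]| \leq 32 n_j L^{j/4} \norm{Y}_1.
\]
To handle $R \otimes R$, write the two words as $w = (v,z)$ and $w' = (v',z')$ with halves of length $n$. The trace being differentiated is $\tau(u_z^{-1} u_v^{-1} m u_{v'} u_{z'} m')$. The derivative falls either on $u_v^{-1}, u_{v'}$ or on $u_z^{-1}, u_{z'}$. Summing over the undifferentiated indices, we find
\[
\Tr\bigl[ (R \otimes R) \Theta_{2n}^{m,m'} \bigr] = \Tr\bigl[ R \, \Theta_n^{m,\widetilde{m}'} \bigr] + \Tr\bigl[ R \, \Theta_n^{\widetilde{m},m'} \bigr],
\]
where
\[
\widetilde{m}' = 4^{-n} \sum_{z,z'} R_{z',z} \, u_{z'}(X) m' u_z(X)^{-1}, \qquad \widetilde{m} = 4^{-n} \sum_{v,v'} R_{v',v} \, u_v(X)^{-1} m u_{v'}(X).
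\]
Each of these is the product of a row of norm one, the operator $R \otimes m'$ or $R^{\mathsf{T}} \otimes m$, and a column of norm one. So both are contractions, and
\[
\beta_j \leq 2 \beta_{j-1} + 32 n_j L^{j/4} \norm{Y}_1.
\]
Since $2^{J-j} n_j = n_J$, we conclude that $\beta_J \leq (8 n_J + 32 J n_J L^{J/4}) \norm{Y}_1$.
\end{proof}

\begin{lemma} \label{lem: indirect term}
$|\Tr[R_J G_J R_J \, \partial M_J]|$ is at most $32 J n_J \norm{Y}_2$ and at most $32 J n_J L^{J/4} \norm{Y}_1$.
\end{lemma}

\begin{proof}
Let $Q_J = R_J G_J R_J$. Define $Q_{j-1}$ from $Q_j$ by requiring that, for all operators $K$ on $H_{n_{j-1}}$,
\[
\Tr[Q_{j-1} K] = \Tr\bigl[ Q_j (K \otimes M_{j-1} + M_{j-1} \otimes K) \bigr].
\]
Differentiating \eqref{eq: recursion} and using $\partial M_0 = 0$, we obtain
\begin{equation} \label{eq: indirect sum}
\Tr[Q_J \, \partial M_J] = \sum_{j=1}^J \Tr[L^j Q_j \, \partial G_j].
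\end{equation}

We claim that $0 \leq Q_j \leq 2^{J-j} R_j G_j R_j$. This holds for $j = J$. Assume it holds for some $j \geq 1$, let $K \geq 0$, and write $R = R_{j-1}$. Then $\Tr[Q_{j-1} K] \geq 0$, and
\begin{align*}
\Tr[Q_{j-1} K] &\leq 2^{J-j} \Tr\bigl[ G_j (RKR \otimes R + R \otimes RKR) \bigr] \\
&\leq 2^{J-j} \Tr\bigl[ G_j (RKR \otimes 1 + 1 \otimes RKR) \bigr] \\
&= 2^{J-j+1} \Tr[R G_{j-1} R K].
\end{align*}
The three steps use \eqref{eq: resolvent order}, then $R \leq 1$, and then Observation \ref{obs: Gram} (1). This proves the claim.

By \eqref{eq: basic order}, $L^j R_j G_j R_j \leq R_j \leq 1$, and also $\Tr[R_j G_j R_j] \leq 1$. Hence the claim and \eqref{eq: S4} give
\[
\norm{L^j Q_j} \leq 2^{J-j}, \qquad \norm{L^j Q_j}_{\cS^4} \leq 2^{J-j} L^{j/4}.
\]
Now apply H\"older's inequality and Lemma \ref{lem: Theta} to each term of \eqref{eq: indirect sum}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: first derivative}]
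Combine \eqref{eq: derivative of V} with Lemmas \ref{lem: direct term} and \ref{lem: indirect term}, noting that $L^{J/4} = 2^{J^2/2}$.
\end{proof}

\section{Proofs of the main results} \label{sec: proofs}

\subsection{Separating functions}

\begin{proposition} \label{prop: separating}
For $J \geq 2$, let $f_J = (V_J - V_J(S))^2$. Then $f_J \in \cC_1$, $0 \leq f_J \leq 1$, and:
\begin{enumerate}[(1)]
\item $f_J(S) = 0$ and $\E f_J(X^{(N)}) \to 0$ as $N \to \infty$.
\item $f_J \geq 1/4$ on $(\M_N)_{\sa}^2$ for $N \leq 2^{J^2-1}$.
\item For $k \geq 1$ and $p \in [1,2]$, we have $\norm{\partial^k f_J}_{p,\infty} \leq C_k \, 16^{kJ} \, 2^{(1/p-1/2)J^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $f_J$ is a rational function of the entries of $G_1, \dots, G_J$. It has no poles on the compact set of tuples of positive matrices of trace one, since $M_J \geq 1$ there. So Observation \ref{obs: cylinder} gives $f_J \in \cC_1$ and (1). Lemma \ref{lem: values} gives $0 \leq f_J \leq 1$ and (2).

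For (3), fix $s \in \{1,2\}$ and $X \in \cM_{\sa}^2$. Let $Y^1 \in \cM^2$ with $\norm{Y^1}_s \leq 1$, and let $Y \in \cM_{\sa}^2$ with $\norm{Y}_\infty \leq 1$. Consider
\[
h(z) = \partial f_J(X + zY)[Y^1] = 2 \bigl( V_J(X + zY) - V_J(S) \bigr) \, \partial V_J(X + zY)[Y^1].
\]
By Proposition \ref{prop: holomorphic}, $h$ is holomorphic and bounded by $e^{Cn_J}$ on $|z| < r$. By Proposition \ref{prop: first derivative}, it is bounded by $144 J n_J 2^{(1/s-1/2)J^2}$ for real $z$. Thus Lemma \ref{lem: two constants} applies with $\Lambda \leq Cn_J$, and
\[
|\partial^k f_J(X)[Y^1,Y,\dots,Y]| = |h^{(k-1)}(0)| \leq C_k \, J n_J \, (n_J/r)^{k-1} \, 2^{(1/s-1/2)J^2}.
\]
Both $Jn_J = 2J^2 2^J$ and $n_J/r = 100 J^3 8^J$ are at most $C \, 16^J$. By polarization, followed by decomposition into real and imaginary parts, we get
\[
|\partial^k f_J(X)[Y^1,\dots,Y^k]| \leq C_k \, 16^{kJ} \, 2^{(1/s-1/2)J^2} \norm{Y^1}_s \norm{Y^2}_\infty \cdots \norm{Y^k}_\infty
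\]
for arbitrary $Y^1, \dots, Y^k \in \cM^2$. Now (3) follows from Lemma \ref{lem: Holder scale}.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm: main}]
Let
\begin{equation} \label{eq: f}
f = \sum_{J=2}^\infty 2^{-\gamma J^2} J^{-J} f_J.
\end{equation}
Since $\sum_J J^{-J} 16^{kJ} < \infty$ for every $k$, the series converges absolutely in each seminorm $\norm{\partial^k \cdot}_{p,\infty}$. Hence $f \in \cC_p$ and (1) holds. Also $0 \leq f \leq \sum_{J \geq 2} J^{-J} \leq 1$, and (2) follows by dominated convergence.

Given $N \geq 3$, take $J = \lceil \sqrt{1 + \log_2 N} \, \rceil$. Then $N \leq 2^{J^2-1}$ and $J^2 \leq \log_2 N + C \sqrt{\log N}$. All terms of \eqref{eq: f} are nonnegative, so on $(\M_N)_{\sa}^2$ we have
\[
f \geq \tfrac{1}{4} \, 2^{-\gamma J^2} J^{-J} \geq N^{-\gamma} \exp\bigl( -C \sqrt{\log N} \log \log N \bigr). \qedhere
\]
\end{proof}

\subsection{Proofs of the corollaries}

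Let $\theta_N = N^{-\gamma-o(1)}$ denote the lower bound in Theorem \ref{thm: main} (3).

\begin{proof}[Proof of Corollary \ref{cor: Gibbs}]
Let $f$ be given by \eqref{eq: f} with $p = 1$, and set $g = f \cdot \tr(2 + \sin x_1)$. By \eqref{eq: Duhamel} and the product rule, $g \in \cC_1$ and $\norm{\partial^k g}_{1,\infty} < \infty$ for all $k$. Since $f \leq g \leq 3f$, Theorem \ref{thm: main} and Jensen's inequality give
\[
\epsilon \theta_N \leq F_N \leq 3 \epsilon \, \E f(X^{(N)}) \to 0.
\]
This proves the statement about $F_N$.

The density of $\mu_N$ with respect to the GUE measure is $e^{N^2(F_N - \epsilon g)} \leq e^{o(N^2)}$. Nonnegativity of relative entropy therefore gives $\epsilon \int g\,d\mu_N \leq F_N$. By Lemma \ref{lem: values}, $f$ is invariant under $X_1 \mapsto X_1 + t$. Integrating by parts in this direction,
\[
-\int \tr_N(X_1)\,d\mu_N = \epsilon \int f(X) \tr_N(\cos X_1)\,d\mu_N.
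\]
The right-hand side is at most $F_N$ in absolute value, so it tends to $0$.

Finally, $\tr_N(\cos X_1)$ is $1$-Lipschitz, and its GUE expectation is at least $1 - \frac{1}{2} \E \tr_N[(X_1^{(N)})^2] = 1/2$. By Fact \ref{fact: GUE} (2), the event $\tr_N(\cos X_1) < 1/4$ has GUE probability at most $e^{-N^2/32}$. So it has $\mu_N$-probability at most $e^{-N^2/33}$ for large $N$. The right-hand side is therefore at least $\epsilon (\theta_N/4 - 2e^{-N^2/33})$.
\end{proof}

The next proof uses Markov's inequality for polynomials in the same way as the polynomial method of \cite{CGVVH2024}.

\begin{proof}[Proof of Corollary \ref{cor: approximation}]
We may assume that $P$ is real-valued and that $\delta := \norm{f - P}_{p,3} \leq 1$, so that $|P| \leq 2$ on the ball of radius $3$. Suppose $\norm{X}_\infty = 2 + s$ with $s > 1$. A polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^q$ for $|t| \geq 1$. Applying this along the line through $0$ and $X$ gives $|P(X)| \leq 2 (2\norm{X}_\infty/3)^q \leq 2 e^{qs^2}$. By Fact \ref{fact: GUE} (3),
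\begin{equation} \label{eq: tail}
\E\bigl[ |P(X^{(N)})| \, \mathbf{1}_{\norm{X^{(N)}}_\infty > 3} \bigr] \leq 16 N e^{-N/4} \qquad \text{for } N \geq 4q.
\end{equation}

Let $\Psi$ be as in Fact \ref{fact: GUE} (4), and let $N_0 = 30q^2$. Then $|\Psi(1/N^2)| \leq 3$ for all $N \geq N_0$. Let $B$ be the maximum of $|\Psi|$ on $[0,N_0^{-2}]$. Markov's inequality gives $|\Psi'| \leq 2q^2 N_0^2 B$ on this interval, and each of its points is within $N_0^{-3}$ of some $1/N^2$ with $N \geq N_0$. Hence $B \leq 3 + 2q^2 B/N_0$, so $B \leq 6$. It follows that
\[
|\E P(X^{(N)}) - P(S)| \leq C q^6/N^2 \qquad \text{for } N \geq N_0.
\]
Take $N = q^5$ with $q$ large. We have $P(S) \leq \delta$, while $P \geq \theta_N - \delta$ on the ball of radius $3$ in $(\M_N)_{\sa}^2$. Together with \eqref{eq: tail}, this gives $2\delta \geq (1 - o(1)) \theta_N - Cq^{-4}$. Since $\theta_N = q^{-5\gamma-o(1)}$ and $5\gamma < 4$, the corollary follows.
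\end{proof}

\subsection{Scope of the results}

\begin{remark}[One variable]
Two variables are needed in Theorem \ref{thm: main}. Suppose that $f$ depends only on $x_1$ and $\norm{\partial f}_{2,\infty} < \infty$. Realizing two spectral distributions in $L^\infty[0,1]$ shows that $f$ is Lipschitz for the classical $L^2$-Wasserstein distance. The expected Wasserstein distance between the spectral distribution of a GUE matrix and the semicircle law is $O(\sqrt{\log N}/N)$ by \cite{Dallaporta2012}, so the same bound holds for $|\E f(X^{(N)}) - f(S)|$.
\end{remark}

\begin{remark}[Matrix coefficients]
The formula in \cite{Jekel2024} also allows coefficients in $\M_N$. In that setting, the unboundedness of the permuted multiplication noted in \cite{JNP2026} already rules out any estimate that is uniform in the coefficients and tends to zero. Indeed, write $x = \sum_{i,j} E_{ij} \otimes x_{ij}$ in $\M_N \otimes \mathcal{B}$, so that each $x_{ij}$ is a linear polynomial in $x$ over $\M_N$. In the leg notation on $\M_N \otimes \M_N \otimes \mathcal{B}$, let
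\[
P_N(x) = \frac{1}{N^2} \sum_{i,j,k,l} x_{ij} x_{kl} x_{ji} x_{lk} = (\tr_N \otimes \tr_N \otimes \id)\bigl( x_{[13]} x_{[23]} x_{[13]} x_{[23]} \bigr).
\]
By H\"older's inequality, the seminorms of $\tr P_N$ are bounded independently of $N$. For a GUE matrix, $P_N = \tr_N(x^2)^2$ has expectation $1 + 2/N^2$. For a semicircular element free from $\M_N$, only the two non-crossing pairings contribute and the trace is $2/N^2$. So the error is exactly $1$. This example depends on $N$ and relies on the coefficients, whereas the function in Theorem \ref{thm: main} is fixed and has none.
\end{remark}

\begin{remark}[What is not settled]
The function \eqref{eq: f} depends nonlinearly on the traces of words, and we make no claim about completions of the trace-free polynomials with scalar coefficients. We also do not know whether the lower bound $N^{-o(1)}$ can be achieved in $\cC_1$. The factor $N^{-1/2}$ in our bound comes entirely from the $\cS^{4/3}$ estimate in Lemma \ref{lem: Schatten}, paired with \eqref{eq: S4}.
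\end{remark}

\end{document}
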